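# On the optimal risk of classification under sparsity, with application to signals of unknown direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify $m$ unlabeled observations into a "0"-class, whose members are independent with a known law, and a rare "1"-class of signals. The positions of the signals are arbitrary, and their values may have any joint density with respect to the null. We prove nonasymptotic upper and lower bounds on the Bayes risk, with absolute constants, in terms of a penalized likelihood maximized over subsets of the signals alone. The bounds match when the size of the maximizer is stable under changes of the penalty. The upper bound is achieved by a randomized rule of false discovery rate type, which need not be computationally efficient.

We apply these bounds to Gaussian location and scale models in $\mathbb R^d$ with an unknown signal direction. Suppose that the expected number $s$ of signals and $L=\log(m/s)$ tend to infinity. In the location model, let the oracle have power $\Phi(b)$ with $b$ bounded. There is then a sharp transition at
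$$d^\star\sim 4\{b\Phi(b)+\phi(b)\}\,s\sqrt{2L}/\log L .$$
Asymptotically, the oracle risk is attainable if $d\le(1-\varepsilon)d^\star$, and no rule improves in the minimax sense on the constant label "0" if $d\ge(1+\varepsilon)d^\star$. In the scale model, the oracle power can be partly lost when $d$ is of order $sL$.

## 1. Introduction

### 1.1. Background

False discovery rate (FDR) thresholding [5] adapts to unknown sparsity, in estimation [2] as well as in classification. For classification, Bogdan et al. [7] proved that it asymptotically attains the Bayes risk in a Gaussian scale mixture. Neuvial and Roquain [16] obtained oracle inequalities and rates in Subbotin location and scale models. Abraham, Castillo and Roquain [1] later found the sharp minimax risk for signals of unequal strengths, and Soloff, Xiang and Fithian [18] computed the regret of a rule based on the local FDR.

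In these works, the order in which the items should be rejected is known, and only a threshold has to be learned. Remark 1.1 of [16] relates the problem to novelty detection [6], where this is no longer true. The observations are then multivariate, and the score used to rank them must be learned from the unlabeled sample itself; see also [13]. This raises the question of how much can be learned about the alternative, together with the sparsity, before the oracle risk becomes unattainable.

The difficulty is that a parameter shared by the signals makes them dependent once it is integrated out. The Bayes rule is no longer a thresholding rule, and its risk has no evident expression. We obtain such an expression under arbitrary dependence among the signals, and use it to answer the question in Gaussian models.

### 1.2. Initial setting

Let $(X_i,H_i)\in\mathbb R^d\times\{0,1\}$, $1\le i\le m$, be i.i.d., with only the $X_i$ observed. Put
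$$\pi=\mathbb P(H_1=1),\qquad s=m\pi,\qquad L=\log(1/\pi).$$
Given $H_i=0$, $X_i$ is standard Gaussian. Given $H_i=1$, its law is one of the following, for an unknown unit vector $u$:

- location: $\mathcal N(au,\mathrm{Id})$, with $a>0$;
- scale: $\mathcal N(0,\mathrm{Id}+(\sigma^2-1)uu^\top)$, with $\sigma>1$.

A rule is a possibly randomized estimator $\hat S$ of $S=\{i:H_i=1\}$. Its risk is
$$\mathcal R(\hat S)=s^{-1}\,\mathbb E|\hat S\triangle S|. \tag{1}$$
This is the transductive risk of [16] divided by $\pi$, so the rule $\hat S=\emptyset$ has risk 1. All parameters may depend on $m$, and for these two models we assume
$$\pi\to0,\qquad s\to\infty. \tag{Sp}$$
When $u$ is known, projecting on $u$ gives the Gaussian models of [16]. We call the corresponding Bayes rule the *oracle*.

### 1.3. Aim and scope of the paper

Proposition 4.1 of [16] states that the normalized Bayes risk is asymptotically $1-C_m$, where $C_m$ is the probability that a signal has a likelihood ratio above the prior odds. Our aim is to extend this relation to every model with independent nulls. The right extension of $C_m$ turns out to be the relative size of the subset of signals with the largest penalized *joint* likelihood ratio. The null observations do not enter its definition.

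The closest earlier result is due to Lee, Pernice, Rajaraman and Zadik [12], who build on [14]. They consider a set planted in Bernoulli noise, where every signal equals 1. They describe the optimal recovery error through expectation thresholds, exactly for weakly dense subgraphs and up to a constant factor in the noise level for general monotone properties. Our bounds are of the second kind, but they allow any sample space, noisy signals and any dependence between signal values. We use the change of measure known as the planting trick [3], as do [12, 14].

All-or-nothing transitions are known in sparse tensor PCA [17]. For the sparse spiked Wishart model, which is close to our location model, Barbier and Macris [4] compute the mutual information when $d\asymp m$ and $\pi\asymp m^{-\beta}$ with $\beta<1/3$. Their transition occurs at $a^2\gg L$, where the oracle has full power. Ndaoud [15] treats two-component Gaussian mixtures without sparsity. To our knowledge, the critical dimension was not known in the regime of [7, 16], where the oracle power is bounded away from 0 and 1.

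### 1.4. Overview of the paper

Section 2 introduces the general model, the *visible fraction* $\kappa$, and a rule that we call FDR sampling. Section 3 contains the main bounds. Theorem 3.1 bounds the risk of every rule from below, and Theorem 3.2 bounds that of FDR sampling from above. The two agree when $\kappa$ is flat near 0. When a fixed number of signals share a random parameter, they nearly agree at most sparsity levels without further assumptions (Corollary 3.4).

Section 4 returns to the models of Section 1.2. Theorem 4.1 reduces the minimax risk in the location model to a maximization in one variable, when $u$ ranges over a symmetric group orbit and the maximizer is well separated. Corollary 4.2 gives the critical dimension, and Theorem 4.4 treats the scale model. Limitations are discussed in Section 5, and the proofs are in Sections 6 and 7.

## 2. General setting

### 2.1. Model

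Let $P_0$ be a known probability on a measurable space $\mathcal X$. For each $T\subset[m]=\{1,\dots,m\}$, let $f(T,\cdot)\ge0$ be a measurable function on $\mathcal X^T$, with $\sum_T\int f(T,\cdot)\,dP_0^T=1$. We assume that $(S,X)$ has density
$$(T,x)\mapsto f(T,x_T)$$
with respect to the product of the counting measure and $P_0^m$. Thus, given $(S,X_S)$, the remaining observations are i.i.d. with law $P_0$.

We put $N=|S|$, $s=\mathbb EN$ and $L=\log(m/s)$, and we assume $s\ge1$ throughout. The risk is (1), and the Bayes risk $\mathcal R^B$ is its infimum over all rules. We write $f(T)$ for $f(T,X_T)$, and similarly for other such families of functions.

Our main example is the *two-group model with prior $\Pi$*. A parameter $\theta$ is drawn from $\Pi$. Independently, $N$ is binomial $(m,s/m)$ or constant, and $S$ is uniform among the sets of size $N$. Given $\theta$ and $S$, the signals are i.i.d. with density $\ell_\theta$ with respect to $P_0$. We write
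$$\Lambda_\Pi(T)=\int\prod_{i\in T}\ell_\theta(X_i)\,\Pi(d\theta).$$

### 2.2. Weights and the visible fraction

**Definition 2.1.** A *weight* is a family of measurable functions $w(T,\cdot):\mathcal X^T\to[0,\infty]$ such that $w(\emptyset)=1$ and, for all $T$,
$$\sum_{j\notin T}\int w(T\cup\{j\})\,dP_0(x_j)\le(|T|+1)\,w(T). \tag{2}$$

A set of size $n+1$ can be obtained in $n+1$ ways by adding a point to a set of size $n$. Induction on $n$ therefore gives
$$\sum_{U\subset T^c,\,|U|=n}\int w(T\cup U)\,dP_0^U\le\binom{|T|+n}{n}w(T). \tag{3}$$
In particular, $\sum_{|U|=n}\int w(U)\,dP_0^U\le1$, and weights are almost surely finite.

The model $f$ has its own weight,
$$w_f(T)=\sum_{T'\supset T}\binom{|T'|}{|T|}^{-1}\int f(T')\,dP_0^{T'\setminus T}.$$
It satisfies (2) because $(n-k)/\binom n{k+1}=(k+1)/\binom nk$ for $n>k$. It is the density of a uniformly chosen subset of $|T|$ signals, in the sense that for every $g\ge0$,
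$$\mathbb E\Big[\mathbf 1\{T\subset S\}\binom N{|T|}^{-1}g(X_T)\Big]=\int g\,w_f(T)\,dP_0^T. \tag{4}$$
It follows that $w_f(T)>0$ for all $T\subset S$, almost surely.

For $\lambda\in\mathbb R$, define
$$G(\lambda)=\max_{T\subset S}\{\log w_f(T)-\lambda|T|\},$$
and let $k(\lambda)$ be the largest size of a maximizer. The *visible fraction* is
$$\kappa(\lambda)=\mathbb Ek(\lambda)/s\in[0,1].$$
Evaluating each maximum at the other maximizer gives, for $A>0$,
$$A\,k(\lambda+A)\le G(\lambda)-G(\lambda+A)\le A\,k(\lambda). \tag{5}$$
Hence $\kappa$ is nonincreasing.

In a two-group model, exchangeability gives
$$w_f(T)=\mathbb P(N\ge|T|)\binom m{|T|}^{-1}\Lambda_\Pi(T). \tag{6}$$
It is then more convenient to use the largest size $\tilde k(\lambda)$ of a maximizer of
$$\log\Lambda_\Pi(T)-(L+\lambda)|T|,\qquad T\subset S, \tag{7}$$
and $\tilde\kappa(\lambda)=\mathbb E\tilde k(\lambda)/s$.

**Lemma 2.2.** *In a two-group model, for all $\lambda\in\mathbb R$ and $A>0$,*
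$$\tilde\kappa(\lambda+A)-8/A\le\kappa(\lambda)\le\tilde\kappa(\lambda-A)+8/A .$$

If $\Pi$ is a point mass, then $\tilde\kappa(\lambda)$ is the probability that a signal has likelihood ratio at least $e^{L+\lambda}$. So $\tilde\kappa(0)$ plays the role of $C_m$ in [16].

### 2.3. Assumption on the visible fraction

The nonasymptotic results need no further assumption. For limits, we use the following flatness condition, for some $B=B_m\to\infty$ and $q_m\in[0,1]$:
$$\kappa(\lambda_m)-q_m\to0\quad\text{for every sequence }\lambda_m=o(B). \tag{Fl}$$
In a two-group model it suffices to check (Fl) for $\tilde\kappa$, by Lemma 2.2 with $A=\sqrt B$.

### 2.4. FDR sampling

**Definition 2.3.** *FDR sampling* with weight $w$ and level $\alpha\in(0,1)$ draws $\hat S$ according to
$$\mathbb P(\hat S=T\mid X)=\alpha^{|T|}w(T)/W,\qquad W=\sum_{T\subset[m]}\alpha^{|T|}w(T).$$

For two-group models we use the weight
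$$w_\Pi(T)=|T|!\,m^{-|T|}\Lambda_\Pi(T), \tag{8}$$
which does not depend on the sparsity. The rule then draws from a posterior under a prior that penalizes dimension, in the spirit of [9].

When $\Pi$ is a point mass, the most likely set consists of the items with the $k$ largest likelihood ratios, where $k$ maximizes $\prod_{j\le k}\alpha j\ell_{(j)}/m$. This is the penalized form [2] of FDR thresholding, applied to likelihood ratios as in [19].

**Proposition 2.4.** *For every model $f$ and every weight $w$, FDR sampling satisfies*
$$\mathbb E|\hat S\setminus S|\le\frac\alpha{1-\alpha}(s+1).$$
*If $w=w_\Pi$, its FDR is at most $\alpha$, whether or not $\Pi$ is correctly specified.*

The first bound is the counterpart of Proposition 7.2 in [16]. We measure the cost of using $w$ in place of $w_f$ by
$$K(w)=\mathbb E\max_{T\subset S}\log\frac{w_f(T)}{w(T)}\in[0,\infty].$$
An average of weights is a weight. Averaging $w_f$ over $M$ candidate models thus costs at most $\log M$ under each of them.

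In the two-group model with prior $\Pi$, the inequality $\prod_{j<k}(1-j/m)\ge k!/k^k\ge e^{-k}$ gives
$$w_f(T)\le e^{|T|}w_\Pi(T),\qquad\text{so that}\qquad K(w_\Pi)\le s. \tag{9}$$

## 3. Results in the general model

The first result applies to all rules, including those that know $f$.

**Theorem 3.1.** *In the model of Section 2.1, for every $A>0$,*
$$\mathcal R^B\ge1-\kappa(-A)-\frac3A .$$

The second result concerns FDR sampling.

**Theorem 3.2.** *In the model of Section 2.1, let $\hat S$ be FDR sampling with weight $w$ and level $\alpha\le1/2$. For every $A>0$,*
$$\mathcal R(\hat S)\le1-\kappa\big(A+\log(1/\alpha)\big)+4\alpha+\frac{5+K(w)/s}A .$$

Together, the two theorems determine the Bayes risk up to a shift in the argument of $\kappa$. For a given accuracy, the shift is an absolute constant. In the sparse models below, $\kappa$ varies on a diverging scale, so the shift is negligible.

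**Corollary 3.3.** *Assume* (Fl). *Then the following holds.*

(i) *We have $\mathcal R^B=1-q_m+o(1)$.*

(ii) *FDR sampling has risk $1-q_m+o(1)$ if $\alpha\to0$, $\log(1/\alpha)=o(B)$ and $K(w)=o(sB)$.*

(iii) *Every rule with $\mathbb E|\hat S|=O(s)$ satisfies $\mathbb E|\hat S\cap S|\le(q_m+o(1))s$.*

The condition on $\alpha$ has the same form as in Corollary 4.4 of [16], where $B$ is a power of $\log m$. The condition on $K(w)$ explains adaptation to unknown sparsity: by (9), ignoring the sparsity costs at most $s$, while any cost $o(sB)$ is affordable. Part (iii) says that allowing a number of false discoveries of order $s$ brings no additional power. This was shown in [1] for independent univariate observations.

The next result shows that the two bounds nearly agree at most sparsity levels, whatever the null, the alternatives and the prior.

**Corollary 3.4.** *Fix $P_0$, $(\ell_\theta)$, $\Pi$, an integer $s\ge1$ and $\varepsilon\in(0,1)$. For each $m\ge s$, consider the two-group model with $N=s$, and let $\hat S$ be FDR sampling with weight $w_\Pi$ and level $\varepsilon/12$. Then $\mathcal R^B$, $\mathcal R(\hat S)$ and $1-\tilde\kappa(0)$ are within $\varepsilon$ of each other for all $m$ outside a set $\mathcal M$ with*
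$$\sum_{m\in\mathcal M}\frac1m\le\frac{1200}{\varepsilon^2}.$$

**Remark 3.5** (Some flatness is needed). Take the Laplace location model, which is excluded from the main results of [16], with known shift $L+1$ and $L\to\infty$. The Bayes rule rejects above $L+1/2+o(1)$. Its false discoveries are not negligible, and $\mathcal R^B=1-\tilde\kappa(0)+e^{-1/2}/2+o(1)$. Here $\tilde\kappa$ has a jump of size $1/2$ at $\lambda=1$.

## 4. Application to location and scale models

We return to Section 1.2. Let $\mathcal R^\star$ denote the minimax risk over the allowed directions $u$, among rules that know all the other parameters. We write $\phi$, $\Phi$ and $\overline\Phi$ for the standard normal density, distribution function and upper tail.

### 4.1. The minimax risk in the location model

Let $u$ range over the orbit $\Theta$ of a unit vector under a compact group of orthogonal matrices containing $-\mathrm{Id}$. Examples are the sphere, the normalized hypercube, and the unit vectors with a given number of nonzero entries of equal magnitude. Let $\Pi_1$ be the invariant probability on $\Theta$. Define
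$$b=\frac a2-\frac La,\qquad\psi(b)=b\Phi(b)+\phi(b),\qquad B=a\psi(b).$$
We assume that
$$\liminf b>-\infty. \tag{P}$$
Under (Sp) and (P), $a=b+\sqrt{b^2+2L}\to\infty$. For known $u$ we have $\tilde\kappa(\lambda)=\Phi(b-\lambda/a)$, so the oracle risk is $1-\Phi(b)+o(1)$. Condition (BP) of [16] corresponds to bounded $b$.

Let $I(t)$ be the mutual information between $u\sim\Pi_1$ and $\sqrt t\,au+Z$, where $Z$ is an independent standard Gaussian vector. For an integer $t$, this is the information about $u$ in $t$ labeled signals. Set
$$\Psi(q)=a\{bq+\phi(\Phi^{-1}(q))\}-\frac{I(qs)}s,\qquad 0\le q\le1 .$$
Finally, let $\bar\Pi$ be the prior under which the signal mean is $\sqrt v\,u$, where $u\sim\Pi_1$ and, independently, $v>0$ has density $(1+v)^{-2}$.

**Theorem 4.1.** *Assume* (Sp) *and* (P). *Suppose that $q_m\in[0,1]$ is such that, for every $\delta>0$,*
$$\liminf_m B^{-1}\Big\{\max_q\Psi(q)-\sup_{|q-q_m|\ge\delta}\Psi(q)\Big\}>0. \tag{10}$$
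*Then $\mathcal R^\star=1-q_m+o(1)$. This risk is attained, uniformly over $u\in\Theta$, by FDR sampling with weight $w_{\bar\Pi}$, provided that $\alpha\to0$ and $\log(1/\alpha)=o(\sqrt L)$.*

The weight uses neither $\pi$ nor $a$. If $\pi=m^{-\beta}$, the level $\alpha=1/\log m$ is suitable for every $\beta\in(0,1)$.

### 4.2. The critical dimension

**Corollary 4.2.** *Let $\Theta$ be the unit sphere of $\mathbb R^d$. Assume* (Sp), (P) *and $a^2=O(L)$. For large $m$, the equation*
$$\frac{d^\star}2\log\Big(1+\frac{sa^2}{d^\star}\Big)=s\,a\psi(b) \tag{11}$$
*has a unique solution $d^\star>0$. For every fixed $\varepsilon\in(0,1)$, the following holds.*

(i) *If $d\le(1-\varepsilon)d^\star$, then $\mathcal R^\star=1-\Phi(b)+o(1)$, and the rule of Theorem 4.1 attains this risk.*

(ii) *If $d\ge(1+\varepsilon)d^\star$, then $\mathcal R^\star\to1$.*

*Moreover, if $b$ is bounded, then*
$$d^\star\sim\frac{4\psi(b)\,s\sqrt{2L}}{\log L}.$$

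For bounded $b$, the oracle itself finds only a fraction $\Phi(b)$ of the signals. This whole fraction remains attainable up to $d^\star$, and none of it beyond.

**Remark 4.3** (The value of labels). Suppose that $b$ is bounded and that the training sample is labeled. The normalized mean $\hat u$ of the signals satisfies $a\langle\hat u,u\rangle=a-O_P(d/(sa))$. A new observation can therefore be classified with the oracle risk when $d=o(s\sqrt L)$.

Without labels, (ii) also applies to the inductive risk of [16]. Indeed, a classifier trained on $m-1$ points gives, by leaving out each point in turn, a rule $\hat S$ with the same risk. Thus, for
$$s\sqrt L/\log L\ll d\ll s\sqrt L,$$
a labeled sample gives the oracle risk and an unlabeled one gives no improvement over the constant rule.

### 4.3. The scale model

Let $u$ range over the unit sphere, and assume that
$$\sigma^2/L\to2/c^2,\qquad d/(sL)\to\gamma,\qquad c,\gamma\in(0,\infty). \tag{12}$$
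The oracle power then tends to $2\overline\Phi(c)$. Define
$$e(q)=\int_0^q\overline\Phi^{-1}(t/2)^2\,dt,\qquad
\Psi^{\rm sc}(q)=\frac{e(q)}{c^2}-q-\frac\gamma2\log\Big(1+\frac{2e(q)}{c^2\gamma}\Big).$$
Here $\bar\Pi$ is the prior under which $u$ is uniform and, independently, $\sigma^2$ has density $v^{-2}$ on $(1,\infty)$.

**Theorem 4.4.** *Fix $c>0$. For all $\gamma>0$ outside a countable set, $\Psi^{\rm sc}$ has a unique maximizer $q(\gamma)$ on $[0,1]$. For such $\gamma$, under* (Sp) *and* (12),
$$\mathcal R^\star\to1-q(\gamma).$$
*This risk is attained by FDR sampling with weight $w_{\bar\Pi}$, provided that $\alpha\to0$ and $\log(1/\alpha)=o(L)$.*

*Furthermore, $q(\gamma)<2\overline\Phi(c)$, $q(\gamma)\to2\overline\Phi(c)$ as $\gamma\to0$, and $q(\gamma)=0$ for $\gamma>3/c^4$.*

In contrast with Corollary 4.2, there is a range of dimensions in which the best power is positive but smaller than that of the oracle.

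## 5. Discussion

### 5.1. Removing the randomization

Let $\nu_i=\mathbb P(i\in\hat S\mid X)$ under FDR sampling with $\alpha\le1/2$. We have
$$\nu_i-\sqrt\alpha\le\mathbf 1\{\nu_i\ge\sqrt\alpha\}\le\nu_i/\sqrt\alpha .$$
By Proposition 2.4, the rule $\{i:\nu_i\ge\sqrt\alpha\}$ has risk at most $\mathcal R(\hat S)+5\sqrt\alpha$. All our asymptotic risks are therefore attained by nonrandomized rules.

### 5.2. Limitations

The results concern statistical limits. We do not give an efficient algorithm near $d^\star$, and the connection with sparse PCA makes the existence of one doubtful. In the univariate models, the remainders in Theorems 3.1 and 3.2 are larger than those of [16]. Finally, the proofs use the independence of the nulls in an essential way; see [10] for optimality under a one-factor dependence.

## 6. Proofs for Sections 2 and 3

We repeatedly use the fact that $\mathbb E\log Y\le0$ whenever $Y\ge0$ and $\mathbb EY\le1$.

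### 6.1. Proof of Lemma 2.2

By (6), the criteria defining $k(\lambda)$ and $\tilde k(\lambda)$ differ on subsets of $S$ by at most
$$D=\max_{k\le N}\Big|\log\bar F(k)-\log\binom mk+kL\Big|,\qquad\bar F(k)=\mathbb P(N\ge k).$$
For $1\le k\le N$, the bounds $(m/k)^k\le\binom mk\le(em/k)^k$ give
$$-N^2/s\le k\log(s/k)\le\log\binom mk-kL\le k\log(es/k)\le s.$$
The variable $\bar F(N)$ is stochastically larger than a uniform variable, so $\mathbb E[-\log\bar F(N)]\le1$. Since $\mathbb EN^2\le s^2+s$, we get $\mathbb ED\le2s+2\le4s$.

Now (5), and its analogue for (7), give
$$Ak(\lambda)\le G(\lambda-A)-G(\lambda)\le A\tilde k(\lambda-A)+2D .$$
Taking expectations proves the upper bound. The lower bound follows by exchanging the two criteria. ∎

### 6.2. Proof of Proposition 2.4

Write $W=W_j^-+W_j^+$, where $W_j^+$ collects the sets containing $j$. Then $W_j^-\ge1$, and $W_j^-$ does not depend on $X_j$. Let $\bar W_j=\int W_j^+\,dP_0(x_j)$, and let $\mathbb E_j$ be the expectation given $S$ and $(X_i)_{i\ne j}$.

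On $\{j\notin S\}$, the conditional law of $X_j$ is $P_0$. Two applications of Jensen's inequality give
$$\mathbb E_j\frac{W_j^+}{W}\le\frac{\bar W_j}{W_j^-+\bar W_j}\le\mathbb E_j\frac{\bar W_j}{W}.$$
By (2), $\sum_j\bar W_j\le\alpha\sum_T(|T|+1)\alpha^{|T|}w(T)$. Hence
$$\mathbb E|\hat S\setminus S|\le\alpha(\mathbb E|\hat S|+1)\le\alpha(\mathbb E|\hat S\setminus S|+s+1),$$
which proves the first claim.

For $w=w_\Pi$ we have $\int w(T\cup\{j\})\,dP_0(x_j)=(|T|+1)w(T)/m$. So, on $\{j\notin S\}$,
$$\mathbb E_j\frac{\mathbf 1\{j\in\hat S\}}{|\hat S|\vee1}\le\frac1{W_j^-}\sum_{T\not\ni j}\frac{\alpha^{|T|+1}}{|T|+1}\int w(T\cup\{j\})\,dP_0(x_j)=\frac\alpha m .$$
Summing over $j\notin S$ proves the second claim. ∎

### 6.3. Proof of Theorem 3.1

The density of $X$ with respect to $P_0^m$ is $W_f=\sum_Tf(T)$, and the posterior law of $S$ is $f(\cdot)/W_f$. Let $\eta_i=\mathbb P(i\in S\mid X)$. Then
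$$s\mathcal R^B=\sum_i\mathbb E\min(\eta_i,1-\eta_i)\ge s-\sum_i\mathbb E\eta_i^2 .$$
It therefore suffices to prove that
$$\sum_i\mathbb E\eta_i^2\le s\{\kappa(-A)+3/A\}. \tag{13}$$

Let $M=\sum_Tf(T)2^{-|T|}e^{A|T\cap S|}$. Jensen's inequality under the posterior gives
$$A\sum_{i\in S}\eta_i-\log2\sum_i\eta_i\le\log M-\log W_f. \tag{14}$$
The left-hand side has expectation $A\sum_i\mathbb E\eta_i^2-s\log2$.

*Bounding $M$.* Group the sets $T$ according to $T_0=T\cap S$, and integrate out the null observations. Since $2^{-|T|}\le\binom{|T|}{|T_0|}^{-1}$,
$$\mathbb E[M\mid S,X_S]\le\sum_{T_0\subset S}e^{A|T_0|}w_f(T_0)\le2^Ne^{G(-A)} .$$
Thus $Y_1=M\,2^{-N}e^{-G(-A)}$ has mean at most 1.

*Bounding $W_f$.* Let $W'=\sum_{T\subset[m]}2^{-|T|-1}w_f(T)$. By (3), $\int W'\,dP_0^m\le1$. Since $X$ has density $W_f$, the ratio $Y_2=W'/W_f$ has mean at most 1. Keeping only the term of $W'$ that attains $G(0)$ gives $W'\ge2^{-N-1}e^{G(0)}$.

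Combining the two bounds with (5), we obtain
$$\log M-\log W_f\le Ak(-A)+(2N+1)\log2+\log Y_1+\log Y_2 .$$
Taking expectations in (14) now yields
$$A\sum_i\mathbb E\eta_i^2\le As\,\kappa(-A)+(3s+1)\log2 .$$
Since $s\ge1$ and $4\log2<3$, (13) follows. ∎

### 6.4. Proof of Theorem 3.2

We may assume $K(w)<\infty$. Let $\lambda=\log(1/\alpha)$ and
$$\Delta=\max_{T\subset S}\log\frac{w_f(T)}{w(T)},\qquad\Delta'=\max_{T\subset S}\log\frac{w(T)}{w_f(T)} .$$
By definition, $\mathbb E\Delta=K(w)$. To control $\Delta'$, consider
$$Y_3=\sum_{T\subset S}2^{-|T|-1}\binom N{|T|}^{-1}\frac{w(T)}{w_f(T)} .$$
By (4) and (3), $\mathbb EY_3\le1$. Moreover, $\Delta'\le\log Y_3+(2N+1)\log2$.

Now let $M=\sum_T\alpha^{|T|}w(T)e^{-A|T\cap S|}$. Jensen's inequality under the sampling law gives
$$A\,\mathbb E\big[|\hat S\cap S|\bigm|S,X\big]\ge\log W-\log M. \tag{15}$$
Keeping one term of $W$, we have $\log W\ge G(\lambda)-\Delta$.

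To bound $M$, write $T=T_0\cup U$ with $T_0\subset S$ and $U\subset S^c$. By (3), the identity $\sum_n\binom{k+n}n\alpha^n=(1-\alpha)^{-k-1}$ and $\alpha\le1/2$,
$$\mathbb E[M\mid S,X_S]\le\sum_{T_0\subset S}\frac{e^{-(\lambda+A)|T_0|}w(T_0)}{(1-\alpha)^{|T_0|+1}}\le2^{2N+1}e^{G(\lambda+A)+\Delta'} .$$
Let $Y_4$ be $M$ divided by the last expression, so that $\mathbb EY_4\le1$. By (5),
$$\log W-\log M\ge Ak(\lambda+A)-\Delta-(4N+2)\log2-\log Y_3-\log Y_4 .$$
Take expectations in (15). Since $(4s+2)\log2\le5s$,
$$\mathbb E|\hat S\cap S|\ge s\,\kappa(\lambda+A)-\frac{5s+K(w)}A .$$
Finally, Proposition 2.4 gives $\mathbb E|\hat S\setminus S|\le4\alpha s$. The result follows from $|\hat S\triangle S|=N-|\hat S\cap S|+|\hat S\setminus S|$. ∎

### 6.5. Proof of Corollary 3.3

Choose $A\to\infty$ with $A=o(B)$ and $K(w)=o(sA)$. Theorems 3.1 and 3.2 then give (ii) and the lower bound in (i). The upper bound in (i) is the case $w=w_f$, $\alpha=1/B$.

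For (iii), use the identity $\min(\eta,1-\eta)^2=\min(\eta,1-\eta)-\eta(1-\eta)$. By (i) and (13),
$$\sum_i\mathbb E\min(\eta_i,1-\eta_i)^2=s\mathcal R^B-s+\sum_i\mathbb E\eta_i^2=o(s).$$
Since $\eta\le\eta^2+\min(\eta,1-\eta)$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\hat S\cap S|=\mathbb E\sum_{i\in\hat S}\eta_i\le\sum_i\mathbb E\eta_i^2+\big(\mathbb E|\hat S|\big)^{1/2}o(\sqrt s)\le(q_m+o(1))s.\qquad∎$$

### 6.6. Proof of Corollary 3.4

The law of the $s$ signal values does not depend on $m$. Hence $\tilde\kappa(\lambda)=\kappa_0(\log m+\lambda)$, for a nonincreasing function $\kappa_0:\mathbb R\to[0,1]$ that does not depend on $m$.

Take $A=75/\varepsilon$, which exceeds $\log(1/\alpha)$. By Theorems 3.1 and 3.2, Lemma 2.2 and (9), the three numbers lie in
$$\big[\,1-\tilde\kappa(-2A)-11/A,\ \ 1-\tilde\kappa(3A)+4\alpha+14/A\,\big].$$
This interval has length at most $\varepsilon$ unless
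$$\kappa_0(\log m-2A)-\kappa_0(\log m+3A)>\varepsilon/3 .$$
Let $\mathcal M$ be the set of such $m$. By monotonicity of $\kappa_0$, it contains at most $3/\varepsilon$ points whose logarithms are pairwise at least $5A$ apart. It is therefore covered by at most $3/\varepsilon$ intervals of the form $[n,ne^{5A})$. Each has harmonic sum at most $5A+1$, which gives the bound. ∎

## 7. Proofs for Section 4

In both models we apply Corollary 3.3 to the two-group model in which $u$ has the invariant prior, and $a$ or $\sigma$ has its true value. We call this prior $\Pi$ and write $\Lambda=\Lambda_\Pi$.

Its Bayes risk is a lower bound for $\mathcal R^\star$. The weight $w_{\bar\Pi}$ is invariant under the group, so the risk of FDR sampling does not depend on $u$ and equals its average under $\Pi$. It thus suffices to check (Fl) for $\tilde\kappa$ and to bound $K(w_{\bar\Pi})$.

Under (Sp), $N/s\to1$ in $L^1$. So (Fl) follows once we show that $\tilde k(\lambda_m)/N-q_m\to0$ in probability for every $\lambda_m=o(B)$.

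### 7.1. A concentration lemma

In the location model, view $\Pi$ as the law of the signal mean. Fix $\mu=au$ and let
$$h_t(z)=\log\int\exp\Big(\sqrt t\,\langle\mu'-\mu,z\rangle-\frac t2\|\mu'-\mu\|^2\Big)\Pi(d\mu').$$
By invariance, $\mathbb Eh_t(Z)=-I(t)$ for every $u\in\Theta$. The function $I$ is nondecreasing and concave, with $I(0)=0$; see [11].

**Lemma 7.1.** *For $t\ge0$ and $\epsilon\in(0,1)$, we have $\mathbb E\exp\{\pm\epsilon(h_t(Z)+I(t))\}\le e^{\epsilon^2I(t)}$.*

*Proof.* Let $\mathsf T_\rho F(z)=\mathbb EF(\rho z+\sqrt{1-\rho^2}\,Z)$. Borell's reverse hypercontractive inequality [8] states that, for $F>0$ and $\rho\ge0$,
$$\|\mathsf T_\rho F\|_{p'}\ge\|F\|_p\qquad\text{if } p'\le p<1\text{ and }\rho^2\le\frac{1-p}{1-p'} .$$
Here $\|F\|_p=(\mathbb EF(Z)^p)^{1/p}$ and $\|F\|_0=\exp\mathbb E\log F(Z)$. A direct computation gives $\mathsf T_\rho e^{h_t}=e^{h_{\rho^2t}}$.

Take first $F=e^{h_t}$, $(p,p')=(\epsilon,0)$ and $\rho^2=1-\epsilon$. Take next $F=e^{h_{(1+\epsilon)t}}$, $(p,p')=(0,-\epsilon)$ and $\rho^2=1/(1+\epsilon)$. We obtain
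$$\mathbb Ee^{\epsilon h_t(Z)}\le e^{-\epsilon I((1-\epsilon)t)},\qquad\mathbb Ee^{-\epsilon h_t(Z)}\le e^{\epsilon I((1+\epsilon)t)} .$$
By concavity, $I((1-\epsilon)t)\ge(1-\epsilon)I(t)$ and $I((1+\epsilon)t)\le(1+\epsilon)I(t)$. ∎

### 7.2. Proof of Theorem 4.1

By (P), $B\ge c_0a(1+|b|)$ for some $c_0>0$. In particular, $\sqrt L=O(B)$. The function $q\mapsto bq+\phi(\Phi^{-1}(q))$ has derivative $b-\Phi^{-1}(q)$. It is therefore strictly concave, with maximum $\psi(b)$ at $q=\Phi(b)$.

*Step 1: the criterion.* Condition on $u$ and $S$. For $i\in S$, write $X_i=au+Z_i$ and $\zeta_i=\langle u,Z_i\rangle$. For $T\subset S$ of size $k\ge1$, let $Z_T=k^{-1/2}\sum_{i\in T}Z_i$, which is standard Gaussian. Factoring out the likelihood at the true mean gives
$$\log\Lambda(T)-Lk=a\sum_{i\in T}(b+\zeta_i)+h_k(Z_T). \tag{16}$$

Let $\epsilon=B^{-1/2}$. By Lemma 7.1, the sum over nonempty $T\subset S$ of
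$$\exp\{\epsilon|h_k(Z_T)+I(k)|-\epsilon^2I(k)\}$$
has conditional mean at most $2^{N+1}$. With probability tending to 1, we have $N\le2s$ and this sum is at most $e^{2s}$. On that event,
$$|h_k(Z_T)+I(k)|\le\epsilon\{I(k)+2sB\}\qquad\text{for all nonempty }T\subset S. \tag{17}$$

Put $q=k/N$. Uniformly in $k\le N$,
$$\max_{T\subset S,\,|T|=k}\ \frac1N\sum_{i\in T}\zeta_i=\phi(\Phi^{-1}(q))+o_P(1). \tag{18}$$
Indeed, the error is at most the $L^1$ distance between the empirical quantile function of the $\zeta_i$ and $\Phi^{-1}$. Also, by monotonicity and concavity, $I(k)$ lies between $I(qs)$ and $(N/s)I(qs)$.

*Step 2: the maximizer.* Let $\lambda=o(B)$, and let $V(q)$ be $s^{-1}$ times the maximum of (7) over the sets of size $k=qN$. By (16)–(18), there is $\epsilon_m=o_P(1)$ such that, for all $k\le N$,
$$|V(q)-\Psi(q)|\le\epsilon_m\{B+I(qs)/s\}\le\epsilon_m\{2B-\Psi(q)\}. \tag{19}$$
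The second inequality uses $\Psi(q)\le B-I(qs)/s$.

We have $0\le\max\Psi\le B$. Round a maximizer of $\Psi$ down to a multiple of $1/N$. This does not increase $I(qs)$, and it changes the other term of $\Psi$ by $o_P(B)$. Hence $\max V\ge\max\Psi-o_P(B)$.

For $\hat q=\tilde k(\lambda)/N$, (19) gives $\max V\le(1-\epsilon_m)\Psi(\hat q)+2\epsilon_mB$. Therefore $\Psi(\hat q)\ge\max\Psi-o_P(B)$. By (10), $\hat q-q_m\to0$ in probability, and (Fl) holds.

*Step 3: the cost of adaptation.* By symmetry of $\Pi_1$, the mixture likelihood at radius $r$ is
$$e^{-|T|r^2/2}\int\cosh\Big(r\Big\langle u',\sum_{i\in T}X_i\Big\rangle\Big)\Pi_1(du'). \tag{20}$$
For $a^2\le r^2\le a^2+1$, this is at least $e^{-|T|/2}\Lambda(T)$. These radii have $\bar\Pi$-probability at least $(2+a^2)^{-2}$. With (9), we get
$$K(w_{\bar\Pi})\le3s/2+2\log(2+a^2)=o(sB).$$
Corollary 3.3 completes the proof. ∎

### 7.3. Proof of Corollary 4.2

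*Step 1: the mutual information.* Let $J(t)=\frac d2\log(1+ta^2/d)$. The Gaussian capacity bound gives $I(t)\le J(t)$.

For the reverse bound, let $Y=\sqrt t\,au+Z$. For a prior $\nu$ on $\mathbb R^d$, put
$$Q_\nu=\int e^{\sqrt t\langle\mu',Y\rangle-t\|\mu'\|^2/2}\,\nu(d\mu').$$
Then $\mathbb E\log Q_\Pi=ta^2/2-I(t)$. For $\nu=\mathcal N(0,a^2\mathrm{Id}/d)$, Gaussian integration gives $\mathbb E\log Q_\nu=ta^2/2-J(t)$.

As in (20), $Q_\nu\ge p\,e^{-t/2}Q_\Pi$, where $p=\mathbb P(d\le\chi^2_d\le d+d/a^2)$. The $\chi_d^2$ density is at least $c_1/\sqrt d$ on $[d,d+\sqrt d]$, for an absolute constant $c_1>0$. So $p\ge c_1/a^2$ when $a\ge1$. It follows that, uniformly in $t\le s$,
$$0\le J(t)-I(t)\le t/2+\log(a^2/c_1)=o(sB).$$

*Step 2: reduction.* Let $\omega(x)=\log(1+x)/x$, which decreases from 1 to 0 on $(0,\infty)$. Put $y=sa^2/d$ and $y^\star=sa^2/d^\star$. Since $\psi(b)=b+\psi(-b)$, equation (11) reads
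$$\omega(y^\star)=\frac{2\psi(b)}a=1-\frac{2L}{a^2}+O(1/a).$$
As $a^2=O(L)$, there is a unique solution for large $m$, and $y^\star$ is bounded away from 0. Step 1 gives, uniformly in $q$,
$$\frac{\Psi(q)}B=\frac{bq+\phi(\Phi^{-1}(q))}{\psi(b)}-g(q)+o(1),\qquad g(q)=\frac{q\,\omega(qy)}{\omega(y^\star)} . \tag{21}$$
It remains to check (10). By passing to subsequences, we may assume that $b$ has a finite limit or tends to infinity.

*Step 3: $b$ has a finite limit.* Then $y^\star\sim a\log a/(2\psi(b))\to\infty$ and $a\sim\sqrt{2L}$, which gives the stated equivalent of $d^\star$. The first term of (21) converges uniformly to a strictly concave function. This function vanishes at 0 and has maximum 1 at $\lim\Phi(b)$. Also, $\omega(xy^\star)/\omega(y^\star)\to1/x$ uniformly for $x$ in compact subsets of $(0,\infty)$.

In case (i), $y\ge y^\star/(1-\varepsilon)$, so $g(1)\le1-\varepsilon+o(1)$. For each $\delta>0$,
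$$g(q)/g(1)=\log(1+qy)/\log(1+y)\to1$$
uniformly on $[\delta,1]$. On that interval, $\Psi/B$ is thus the concave function minus a constant, up to $o(1)$. For small $\delta$, its maximum there is at least $\varepsilon+o(1)$. On $[0,\delta]$ it is at most $\varepsilon/2+o(1)$ for small $\delta$, because $g\ge0$. Hence (10) holds with $q_m=\Phi(b)$.

In case (ii), $y\le y^\star/(1+\varepsilon)$, so $g\ge1+\varepsilon+o(1)$ uniformly on $[\delta,1]$. Thus $\Psi/B\le-\varepsilon+o(1)$ on that interval, while $\Psi(0)=0$. Hence (10) holds with $q_m=0$.

*Step 4: $b\to\infty$.* Now (21) becomes
$$\Psi(q)/B=q\{1-\omega(qy)/\omega(y^\star)\}+o(1).$$
For any $x_0>0$ and $r>1$, we have $\sup_{x\ge x_0}\omega(rx)/\omega(x)<1$.

In case (i), $\omega(y)/\omega(y^\star)$ therefore stays below a constant smaller than 1. Since $\omega(qy)\ge\omega(y)$, (10) holds with $q_m=1=\Phi(b)+o(1)$. In case (ii), $\omega(qy)/\omega(y^\star)$ stays above a constant larger than 1, uniformly in $q$. So (10) holds with $q_m=0$.

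Theorem 4.1 gives the conclusion in every case. ∎

### 7.4. Proof of Theorem 4.4

*Step 1: the function $\Psi^{\rm sc}$.* For $x>0$, the derivative in $x$ of $\frac\gamma2\log(1+2x/(c^2\gamma))$ is strictly increasing in $\gamma$. The function $e$ is strictly increasing. Hence, if $\gamma<\gamma'$, every maximizer at $\gamma'$ is at most every maximizer at $\gamma$. Uniqueness can therefore fail only for countably many $\gamma$.

The function $e(q)/c^2-q$ is strictly concave, with maximizer $2\overline\Phi(c)$. The logarithmic term has a positive derivative on $(0,1)$, and it tends to 0 uniformly as $\gamma\to0$. This proves the first two claims on $q(\gamma)$.

Finally, $x-\log(1+x)\le x^2/2$ for $x\ge0$, and $e(q)^2\le3q$ by the Cauchy–Schwarz inequality. So $\Psi^{\rm sc}(q)\le q\{3/(c^4\gamma)-1\}$, which proves the third claim.

*Step 2: the criterion.* Condition on $u$ and $S$. For $i\in S$, write $X_i=\sigma\zeta_iu+Z_i'$, where $\zeta_i$ is standard normal and $Z_i'$ is standard Gaussian in $u^\perp$. Let $M_T=\sum_{i\in T}X_iX_i^\top$. With $v$ uniform on the sphere,
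$$\Lambda(T)=\sigma^{-|T|}\,\mathbb E_v\exp\{(1-\sigma^{-2})\,v^\top M_Tv/2\}.$$

Since $N/d\to0$ in probability, the Gram matrix of $(Z_i')_{i\in S}$ equals $d\,\mathrm{Id}$ up to $o_P(d)$ in operator norm. The same bound holds for all its principal submatrices. By Weyl's inequality, uniformly over nonempty $T\subset S$, the largest eigenvalue of $M_T$ is
$$\tau_T=d\{1+x_T+o_P(1)\},\qquad x_T=\frac{\sigma^2}d\sum_{i\in T}\zeta_i^2\le x_S=O_P(1).$$

Let $\beta_j$ be the squared norm of the projection of $v$ on a fixed subspace of dimension $j$. It has the $\mathrm{Beta}(j/2,(d-j)/2)$ law. Since $M_T$ has rank at most $N$, the variable $v^\top M_Tv$ lies stochastically between $\tau_T\beta_1$ and $\tau_T\beta_N$.

For $1\le j=o(d)$, the normalizing constant of this Beta density is $e^{o(d)}$. Hence $\beta_j$ satisfies a large deviation principle with speed $d$ and rate $-\frac12\log(1-t)$. Varadhan's lemma gives
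$$\frac1d\log\mathbb Ee^{dz\beta_j/2}\to\frac12\max_{0\le t<1}\{zt+\log(1-t)\}.$$
Both sides are $1/2$-Lipschitz in $z$, so the convergence is uniform on bounded sets. For $z=1+x\ge1$, the limit is $\{x-\log(1+x)\}/2$.

We have $\sigma\to\infty$ and $N\log\sigma=o_P(sL)$. Therefore, uniformly in $T\subset S$,
$$\log\Lambda(T)=\frac d2\{x_T-\log(1+x_T)\}+o_P(sL).$$
The main term increases with $x_T$. Arguing as in (18) with $\zeta_i^2$ in place of $\zeta_i$, we get, uniformly in $k\le N$,
$$\max_{T\subset S,\,|T|=k}x_T=\frac{2e(k/N)}{c^2\gamma}+o_P(1).$$
Thus, for $\lambda=o(L)$, the maximum of (7) over the sets of size $k$ is $sL\{\Psi^{\rm sc}(k/N)+o_P(1)\}$, uniformly in $k$. Since $\Psi^{\rm sc}$ is continuous with a unique maximizer, (Fl) holds with $B=L$ and $q_m=q(\gamma)$.

*Step 3: the cost of adaptation.* Replacing $\sigma^2$ by a value in $[\sigma^2,2\sigma^2]$ multiplies each likelihood ratio by at least $2^{-1/2}$. This interval has $\bar\Pi$-probability $1/(2\sigma^2)$. By (9),
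$$K(w_{\bar\Pi})\le2s+\log(2\sigma^2)=o(sL),$$
and Corollary 3.3 applies. ∎

## References

[1] Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52**. arXiv:2109.13601.

[2] Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34** 584–653.

[3] Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In *Proc. 49th IEEE Symposium on Foundations of Computer Science*.

[4] Barbier, J. and Macris, N. (2019). 0-1 phase transitions in sparse spiked matrix estimation. arXiv:1911.05030.

[5] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* **57** 289–300.

[6] Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.* **11** 2973–3009.

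[7] Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* **39** 1551–1579.

[8] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

[9] Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: Posterior concentration for possibly sparse sequences. *Ann. Statist.* **40** 2069–2101.

[10] Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

[11] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

[12] Lee, D., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

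[13] Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* **52** 157–183.

[14] Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.

[15] Ndaoud, M. (2022). Sharp optimal recovery in the two-component Gaussian mixture model. *Ann. Statist.* **50**. arXiv:1812.08078.

[16] Neuvial, P. and Roquain, E. (2012). On false discovery rate thresholding for classification under sparsity. *Ann. Statist.* **40** 2572–2600.

[17] Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. In *Advances in Neural Information Processing Systems* **33**.

[18] Soloff, J. A., Xiang, D. and Fithian, W. (2024). The edge of discovery: Controlling the local false discovery rate at the margin. *Ann. Statist.* **52**. arXiv:2207.07299.

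[19] Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. Ser. B* **84** 822–852.
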